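# A Nearly Linear Bound for Linear Programming with Short Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Las Vegas algorithm that solves a linear program with $n$ constraints, $d$ variables and integer coefficients of at most $L$ bits exactly, with an expected number of
$$O\big(dn\,(L+\log^3 d)\big)+d^{O(1)}$$
operations in the unit cost model (exact arithmetic and comparisons, no floor function). For real coefficients that take at most $K$ distinct values, the bound is $O(dn\log^3(dK))+(dK)^{O(1)}$.

For these inputs, the bound of Matoušek, Sharir and Welzl and its published successors have leading term $d^2n$. When $L$ is polylogarithmic in $d$, or $K$ is polynomial in $d$, our leading term is optimal up to a polylogarithmic factor. The method extends to the smallest enclosing ball and the distance of polytopes for integer points, with a subexponential additive term. It uses unit cost multiplication of long integers. It gives no improvement in the bit model, and none for unrestricted real coefficients.

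KEYWORDS: computational geometry, linear programming, LP-type problems, random sampling, Chinese remaindering, real RAM.

## 1 Introduction

We study linear programs in which the number $n$ of constraints is much larger than the number $d$ of variables. The model is the real RAM, where every arithmetic operation and every comparison costs one unit. In this model Matoušek, Sharir and Welzl [MSW] combined their subexponential algorithm with the sampling method of Clarkson [Cla], and obtained the expected bound
$$O\big(d^2n+e^{O(\sqrt{d\log d})}\big). \tag{1.1}$$
The first term pays for about $d$ passes over the input. Each pass tests $n$ constraints against a point, at $d$ operations per test.

In this paper we make the passes cheaper. Suppose that every coefficient is a signed sum of numbers from a short list, as an integer is a sum of powers of two. We show that after the input has been read once, a pass costs only polylogarithmically many operations per constraint. The point being tested may have arbitrary real coordinates, and may lie arbitrarily close to many of the bounding hyperplanes. For $L$-bit integers this leads to the bound
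$$O\big(dn\,(L+\log^3 d)\big)+d^{O(1)}. \tag{1.2}$$
Its leading term is $o(d^2n)$ whenever $L=o(d)$. For $L\ge\log^3d$ it is linear in the number of input bits.

Here is how (1.2) compares with earlier work. Megiddo [Meg] first obtained linear time in fixed dimension; see Chan [Cha] for the later deterministic bounds. Subexponential algorithms are due to Kalai [Kal] and to [MSW], and were refined by Hansen and Zwick [HaZ]. In 2026 OpenAI [Ope] gave a strongly polynomial algorithm. Li, Tang and Fang [LTF] reduced its cost to $O(dn^2+n^{50})$, in our notation. Using either algorithm for Clarkson's subproblems turns (1.1) into
$$O(d^2n)+d^{O(1)}. \tag{1.3}$$
As far as we know, no published exact algorithm has a smaller leading term, even for coefficients in $\{0,\pm1\}$, apart from logarithmic savings obtainable by table lookup. The interior point method of van den Brand, Lee, Sidford and Song [BLSS] spends nearly linear time on a tall program for each bit of accuracy. However, an exact solution can require on the order of $dL$ bits, which brings back $d^2n$.

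Most of our ingredients are known. The outer loop is a variant of Clarkson's. We replace real weights by integers following Frank and Tardos [FrT]. Finding the sign of a long sum by binary search on random fingerprints is the idea of Nisan's protocol for threshold functions [Nis], and the truncations we use appear in Hofmeister [Hof]. Packing many numbers into one is an old device in unit cost models [Yuv], and packing by Chinese remaindering is standard in homomorphic encryption [SmV]. Our contribution is to combine these tools so that many constraints share one packed computation while each follows its own binary search.

Section 2 fixes the notation and collects the facts we need. Section 3 presents the algorithm and analyzes it, assuming a data structure for violation tests. Section 4 constructs that data structure. Section 5 treats other LP-type problems.

## 2 Notation and Basics

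The machine performs $+,-,\times,/$ and comparisons on reals. It has the usual integer registers for indices, and it can draw a random index at unit cost. There is no rounding operation on reals. Throughout, $d\ge2$.

Let $H$ be a set of $n$ constraints $a\cdot x\ge b$ on $x\in\mathbb R^d$. By *coefficients* we mean both the entries of $a$ and the number $b$. For $G\subseteq H$, let $v_G$ be the lexicographically smallest nonnegative point satisfying $G$. As in [MSW], the task is to compute $v_H$.

We may assume that $v_H$ exists. To arrange this, put a new variable $x_0$ first in the order and add it to every left-hand side. The new program is feasible. The old one is feasible exactly if $x_0=0$ at the new optimum, and then the other coordinates give its solution.

A *basis* of $G$ is a minimal $B\subseteq G$ with $v_B=v_G$. The following facts are standard [Cla, GäW].

**Lemma 1** *Let $S\subseteq H$.*

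(i) *$v_S\le v_H$, and $S$ has a basis with at most $d$ elements.*

(ii) *If $v_S\ne v_H$, then $v_S$ violates some constraint in every basis of $H$.*

(iii) *If $R$ consists of $r$ independent uniform draws from $H$, then the expected number of constraints violated by $v_{S\cup R}$ is at most $dn/(r+1)$.*

*Proof.* (i) The inequality is clear. The convex set $\{x\ge0: x<v_S\}$, where $<$ is lexicographic, has no point in common with all the halfspaces of $S$. By Helly's theorem the same holds for at most $d$ of these halfspaces.

(ii) If $v_S$ satisfies a basis $B$ of $H$, then $v_H=v_B\le v_S$.

(iii) Make $r+1$ draws, and fix a basis of size at most $d$ of their union with $S$. Suppose one draw is violated by the optimum of $S$ and the other $r$ draws. Then it belongs to this basis and was drawn only once. So at most $d$ draws have this property, and by symmetry the last draw has it with probability at most $d/(r+1)$. □

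We need a solver for subproblems. Clarkson's algorithm handles $m$ constraints with an expected number of
$$O(d^2m+d^4\sqrt m\log m+T_d\,d^2\log m)$$
operations, where $T_d$ is the cost of a program with $9d^2$ constraints (see [MSW, (3.2)]). By [Ope] or [LTF, Theorem 1], a linear program with real coefficients can be solved exactly with a number of operations polynomial in its numbers of variables and constraints. A lexicographic optimum takes $d$ such programs, so $T_d=d^{O(1)}$. Hence $v_S$ can be computed with an expected number of
$$O(d^2|S|)+d^{O(1)} \tag{2.1}$$
operations.

Next we describe our inputs. An *alphabet* is a list of real numbers $\omega_1,\dots,\omega_K$. A program is *written over* this alphabet if each coefficient is given as a sum $\sum_k\sigma_k\omega_k$ with *digits* $\sigma_k\in\{0,\pm1\}$, of which only the nonzero ones are listed. Let $M$ be the total number of nonzero digits. The variable $x_0$ above costs one extra letter and $n$ extra digits.

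Put $D=(d+1)K$. The digits of a constraint $h$ form a vector $u_h\in\{0,\pm1\}^D$. For a point $x$, let $w(x)\in\mathbb R^D$ have the entry $\omega_kx_j$ at the position of the $k$th digit of $a_j$, and the entry $-\omega_k$ at the position of the $k$th digit of $b$. Then
$$x\text{ violates }h\iff u_h\cdot w(x)<0. \tag{2.2}$$

## 3 The Algorithm

The following data structure performs all the tests (2.2) for one point. We call it a *tester* and construct it in Section 4.

**Lemma 2** *Let $u_1,\dots,u_n\in\{0,\pm1\}^D$ be given by their $M$ nonzero entries. Let $0<\varepsilon\le1/2$ and $\lambda=\log(D/\varepsilon)$. With $O(M+n\lambda^2)+(D/\varepsilon)^{O(1)}$ operations one can build a randomized data structure with the following properties.*

(i) *Given $w\in\mathbb R^D$, it reports a sign for each of the numbers $u_i\cdot w$, using $O(n\lambda^3)+(D/\varepsilon)^{O(1)}$ operations.*

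(ii) *Suppose a procedure asks at most $q$ queries, and has access to the random choices of the structure only through its answers. Then for each fixed $i$, the probability that some sign reported for $u_i$ is wrong is at most $q\varepsilon$.*

We will take $\varepsilon$ independent of $n$, so the tester may make many errors. The algorithm needs correct answers only on one basis of $H$. Set
$$\delta=d+1,\qquad r=10\delta^5,\qquad \varepsilon=1/r,\qquad t=n/\delta^3 .$$

```
function procedure short_lp(H);               /* returns v_H
    repeat                                    /* one trial
        build a new tester for H with parameter ε;
        S := ∅;
        for j := 1 to δ do                    /* one round
            add r independent uniform draws from H to S;
            x := v_S;                         /* by (2.1)
            V := the constraints reported negative for w(x);
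            if |V| > t then leave the for loop;
            S := S ∪ V;
    until x satisfies all of H;               /* checked directly
    return x;
```

The output is always correct, because it is feasible and satisfies $x\le v_H$.

We claim that each trial succeeds with probability at least $7/10$. Let $V_j$ be the set $V$ of round $j$, taken to be empty if that round is not reached. Every member of $V_j$ is either truly violated or has received a wrong sign. Lemma 1(iii) and Lemma 2(ii) give
$$\mathbf E\,|V_j|\le \frac{dn}{r+1}+\delta\varepsilon n\le\frac{2\delta n}{r}=\frac{t}{5\delta}. \tag{3.1}$$
By Markov's inequality and a union bound over the rounds, the for loop is left early with probability at most $1/5$.

Fix a basis $B$ of $H$ with $|B|\le d$. By Lemma 2(ii), the probability that some member of $B$ receives a wrong sign during the trial is at most $d\delta\varepsilon\le1/10$.

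Suppose that neither event occurs. In a round with $x\ne v_H$, Lemma 1(ii) supplies a member of $B$ that $x$ violates. This constraint is not yet in $S$, and the round adds it. So at most $d$ rounds have $x\ne v_H$. Since $S$ only grows, the equality $x=v_H$ persists once it holds. It therefore holds in round $d+1$, which proves the claim.

It remains to count operations. At all times $|S|\le\delta r+n/\delta^2$, so by (2.1) each computation of $v_S$ has expected cost $O(n)+d^{O(1)}$. We have $\lambda=O(\log(dK))$, and a trial builds one tester and asks at most $\delta$ queries. Computing the coefficients from their digits and making the direct check cost $O(M+dn)$. The trials are independent and their expected number is at most $10/7$. Granting Lemma 2, we have proved:

**Theorem 3** *Let $H$ be a set of $n$ constraints in $d$ variables, written with $M$ nonzero digits over an alphabet of $K$ real numbers. In the unit cost model, a Las Vegas algorithm computes the lexicographically smallest nonnegative point satisfying $H$, or finds that there is none, with an expected number of*
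$$O\big(M+dn\log^3(dK)\big)+(dK)^{O(1)}$$
*operations.* □

In two natural cases the algorithm can find the digits itself.

**Corollary 4** *Let the coefficients be given as numbers. In the unit cost model, the same problem can be solved with the following expected numbers of operations.*

(i) *$O(dn(L+\log^3d))+d^{O(1)}$, if the coefficients are integers of absolute value less than $2^L$.*

(ii) *$O(dn\log^3(dK))+(dK)^{O(1)}$, if they are reals taking at most $K$ distinct values.*

*Proof.* (i) If $L>d$, use (2.1). Otherwise take the alphabet $1,2,\dots,2^{L-1}$. The digits of a coefficient are found with $O(L)$ comparisons and subtractions, and $M\le(d+1)nL$.

(ii) Take the distinct values as the alphabet. A balanced search tree identifies them with $O(dn\log(2K))$ operations, and $M\le(d+1)n$. □

For $L\le d$, part (i) does not depend on [Ope] or [LTF]. The small programs then have encoding length $d^{O(1)}$, so Khachiyan's algorithm [Kha] already gives (2.1).

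The factor $dn$ in Corollary 4 cannot be avoided. Take the constraints $x_j\ge1$ for all $j$, together with $n-d$ copies of $0\cdot x\ge0$. Changing any one of the $d(n-d)$ zeros on the left of these copies to $-1$ makes the program infeasible. An algorithm that never errs must read them all.

## 4 Testing Many Constraints at Once

This section proves Lemma 2. We first make the query integral. Then we reduce the sign of one product to a few residues modulo a small prime. Finally we compute these residues for a whole block of constraints together.

**Integer weights.** The next lemma is the theorem of Frank and Tardos [FrT]. We repeat their argument to show that it applies to real vectors without a floor function.

**Lemma 5** *There is an integer $W=O(D^3)$ such that, given $w\in\mathbb R^D$, one can compute with $D^{O(1)}$ operations a vector $\tilde w\in\mathbb Z^D$ with $\|\tilde w\|_\infty<2^W$ and*
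$$\operatorname{sign}(u\cdot\tilde w)=\operatorname{sign}(u\cdot w)\quad\text{for all }u\in\{0,\pm1\}^D.$$

*Proof.* Put $Q=2^{D^2}(4D)^D$. Given a rational vector $\alpha\in\mathbb Q^D$, the algorithm of [LLL, Proposition 1.39] finds in polynomial time an integer $1\le m\le Q$ and a vector $z\in\mathbb Z^D$ with $\|m\alpha-z\|_\infty\le1/(4D)$.

Assume $w\ne0$, and let $y=w/\|w\|_\infty$. By bisection, find a dyadic vector $\alpha$ with $\|\alpha-y\|_\infty\le1/(4DQ)$, and apply this algorithm to it. The vector $w'=my-z$ satisfies $\|w'\|_\infty\le1/(2D)$, and $\|z\|_\infty\le Q$.

Wherever $y$ has the entry $0$ or $\pm1$, the entry of $w'$ is an integer, and hence zero. So $w'$ has strictly smaller support than $w$. Moreover
$$m\,(u\cdot y)=u\cdot z+u\cdot w',\qquad |u\cdot w'|\le 1/2 .$$
Thus $u\cdot w$ has the sign of $u\cdot z$ if this integer is nonzero, and the sign of $u\cdot w'$ otherwise.

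Repeat with $w'$. After $l\le D$ steps the zero vector is reached, and we have vectors $z_1,\dots,z_l$. The sign of $u\cdot w$ is that of the first nonzero $u\cdot z_j$, and is zero if there is none. Since $|u\cdot z_j|\le DQ$, the vector
$$\tilde w=\sum_{j=1}^l(DQ+1)^{l-j}z_j$$
gives the same signs. Its entries have absolute value less than $(DQ+1)^D=2^{O(D^3)}$. □

From now on $w$ denotes this integer vector. We enlarge $W$ so that $W+1$ is a power of two.

**One constraint.** For $0\le k\le W$, let $w^{(k)}=\lfloor w/2^k\rfloor$, taken coordinatewise. The entries of $w^{(W)}$ lie in $\{0,-1\}$, and those of $w^{(k-1)}-2w^{(k)}$ lie in $\{0,1\}$. So all these vectors can be found from the top down, with one comparison per entry and $O(DW)$ operations in total.

Fix $u\in\{0,\pm1\}^D$ and put $s_k=u\cdot w^{(k)}$. Then
$$s_0=u\cdot w,\qquad |s_W|\le D,\qquad |s_{k-1}-2s_k|\le D. \tag{4.1}$$
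For an odd prime $p$, let $[s]_p$ be the residue of $s$ in the interval $(-p/2,p/2)$.

**Lemma 6** *There is a deterministic search that, for a prime $p>6D$, requests $O(\log W)$ of the residues $[s_k]_p$ and outputs a sign. For fixed $u$ and $w$, the output is the sign of $u\cdot w$ for all but at most*
$$\beta=(W+1)(2D+1)(W+D)$$
*primes $p$.*

*Proof.* Call $k$ *large* if $|s_k|>D$. If $k\ge1$ is large, then by (4.1) $k-1$ is large too, and $s_{k-1}$ has the sign of $s_k$. The index $W$ is not large. So for some $k^*\le W$ the large indices are exactly $0,\dots,k^*-1$.

Put $k'=\max(k^*-1,0)$. Then $s_{k'}$ has the sign of $s_0$. By (4.1) we also have $|s_{k'}|\le3D$, and hence $[s_{k'}]_p=s_{k'}$.

The search looks for $k^*$ by $\log_2(W+1)$ steps of bisection, treating $k$ as large when $|[s_k]_p|>D$. It then requests $[s_{k'}]_p$ and outputs its sign.

An index that is not large is always classified correctly. A large index $k$ is misclassified only if $p$ divides $s_k-c$ for some integer $c$ with $|c|\le D$. There are at most $(W+1)(2D+1)$ such numbers $s_k-c$. Each is nonzero and has absolute value at most $D2^W+D\le2^{W+D}$, so it has at most $W+D$ prime divisors. □

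**A block of constraints.** Let $g$ be the least power of two with $g\ge D(W+1)$. Sieve for the first $g\lceil\beta/\varepsilon\rceil$ primes exceeding $6D$, and divide them into $g$ pools of equal size. By Chebyshev's estimate these primes are at most $(D/\varepsilon)^{O(1)}$. So they have $O(\lambda)$ bits, and the sieve costs $(D/\varepsilon)^{O(1)}$ operations. Note that $\log g$ and $\log W$ are also $O(\lambda)$.

Divide the given vectors into blocks of $g$, padding the last block with zero vectors. Consider one block, and call its vectors $u_1,\dots,u_g$. Choose $p_i$ uniformly from the $i$th pool, independently for all $i$ and all blocks. Define
$$P=\prod_{i=1}^g p_i,\qquad c_i=P/p_i,\qquad U=\sum_{i=1}^g c_iu_i\in\mathbb Z^D .$$
The pools are disjoint, so $p_i$ divides $c_j$ exactly when $j\ne i$. Write $s_{i,k}=u_i\cdot w^{(k)}$.

**Lemma 7** *Suppose the block has $M'$ nonzero entries. Spend $O(M'+g\lambda^2)$ operations once, and $O(g)$ further operations for each new $w$ whose truncations $w^{(k)}$ are given. Then for any indices $k_1,\dots,k_g\in\{0,\dots,W\}$, all $g$ residues $[s_{i,k_i}]_{p_i}$ can be computed with $O(g\lambda^2)$ operations.*

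*Proof.* We first describe how to take remainders. Let $z$ and $m\ge1$ be integers with $|z|\le2^bm$. Add $2^bm$ to $z$, and then, for $j=b+1,\dots,0$, subtract $2^jm$ whenever the result stays nonnegative. This yields $z\bmod m$ with $O(b+1)$ operations.

We use this in a remainder tree [BoM]. Take a complete binary tree with leaves $p_1,\dots,p_g$, and store at each node the product of the leaves below it. This costs $O(g)$ multiplications. Given an integer $z$ with $O(g\lambda)$ bits, reduce it modulo $P$, and then reduce the remainder at each node modulo the products at its two children. A node with $m$ leaves below it costs $O(m\lambda)$, so each level costs $O(g\lambda)$. Therefore all the numbers $z\bmod p_i$ are obtained with $O(g\lambda^2)$ operations.

In the preprocessing we build the tree and compute the $c_i$. The vector $U$ takes $O(M'+D)$ additions and subtractions. Applying the tree to $\sum_jc_j^2$ gives $c_i^2\bmod p_i$ for every $i$. This residue is nonzero. We compute its inverse $\rho_i$ modulo $p_i$ by raising it to the power $p_i-2$, which takes $O(\lambda)$ multiplications and reductions, hence $O(\lambda^2)$ operations.

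For a new $w$ we compute
$$Y_k=U\cdot w^{(k)}=\sum_{j=1}^g c_js_{j,k},\qquad 0\le k\le W .$$
The first expression shows that this takes $O(D(W+1))=O(g)$ operations.

Given $k_1,\dots,k_g$, we form
$$Z=\sum_{i=1}^g c_iY_{k_i}$$
with $O(g)$ operations. Modulo $p_i$, all terms containing a factor $c_j$ with $j\ne i$ vanish, so
$$Z\equiv c_iY_{k_i}\equiv c_i^2\,s_{i,k_i}\pmod{p_i}. \tag{4.2}$$
Since $|Z|\le g^2P^2D2^W$ and $W\le g$, the number $Z$ has $O(g\lambda)$ bits. The tree gives all residues $Z\bmod p_i$. By (4.2), multiplying the $i$th residue by $\rho_i$ and reducing once more gives $[s_{i,k_i}]_{p_i}$, at a cost of $O(\lambda)$ for each $i$. □

*Proof of Lemma 2.* The tester consists of the preprocessed blocks. Building it costs $O(M+(n+g)\lambda^2)$ operations, in addition to the sieve.

To answer a query, apply Lemma 5 and compute the truncations, at a cost of $D^{O(1)}$. In each block, run the $g$ searches of Lemma 6 in lockstep, the $i$th with the prime $p_i$. One application of Lemma 7 serves one step of all these searches. There are $O(\lambda)$ steps, so the total cost is $O((n+g)\lambda^3)+D^{O(1)}$. This proves (i).

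For (ii), observe that the sign reported for a vector depends only on that vector, its own prime and the query. Fix one vector $u$. Condition on the random choices of the querying procedure and on the primes of all other vectors. The prime $p$ of $u$ is still uniform in its pool.

Consider the modified run in which all signs for $u$ are replaced by the correct ones. Its queries do not depend on $p$. By Lemma 6, at most $q\beta$ primes would produce a wrong sign for $u$ on one of these queries. If $p$ is not among them, induction on the queries shows that the actual run coincides with the modified run, and so contains no error for $u$. The pool has at least $\beta/\varepsilon$ members, so the error probability is at most $q\varepsilon$. □

## 5 An Abstract Framework

An *LP-type problem* [MSW] consists of a finite set $H$ and a function $\mathrm{val}$ from its subsets to a linearly ordered set with least element $-\infty$. A constraint $h$ is *violated* by $G$ if $\mathrm{val}(G\cup\{h\})>\mathrm{val}(G)$. Two axioms are required for all $F\subseteq G\subseteq H$.

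> (*Monotonicity*) $\mathrm{val}(F)\le\mathrm{val}(G)$.
>
> (*Locality*) If $\mathrm{val}(F)=\mathrm{val}(G)>-\infty$, then every constraint violated by $G$ is violated by $F$.

A basis of a set of value greater than $-\infty$ is a minimal subset of the same value. The *combinatorial dimension* is the largest size of a basis. We assume that some basis $B_0$ is given, and we add two assumptions.

> (*Digits*) Each $h\in H$ comes with a vector $u_h\in\{0,\pm1\}^D$. These vectors are given by their $M$ nonzero entries.
>
> (*Subproblems*) For $B_0\subseteq G\subseteq H$, one can compute a basis of $G$ and a vector $w_G\in\mathbb R^D$ such that $h$ is violated by $G$ exactly if $u_h\cdot w_G<0$. The expected cost is $O(\gamma|G|+\Phi)$, where $\gamma\ge1$ is an integer.

**Theorem 8** *Consider an LP-type problem with $n$ constraints and combinatorial dimension less than $\delta$, where $\delta\ge2$, that satisfies these assumptions. In the unit cost model, a basis of $H$ can be computed with an expected number of*
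$$O\big(M+\delta n\log^3(\gamma\delta D)+\delta\Phi\big)+(\gamma\delta D)^{O(1)}$$
*operations.*

*Proof.* Lemma 1 holds for sets $S\supseteq B_0$, with $\delta-1$ in place of $d$. Part (i) is now an assumption, and the proof of (iii) is unchanged. For (ii), suppose that no member of a basis $B$ of $H$ is violated by $S$. Add these members to $S$ one at a time. By locality the value never changes, so $\mathrm{val}(S)=\mathrm{val}(S\cup B)=\mathrm{val}(H)$.

Run `short_lp` with the initial set $S=B_0$, the queries $w_S$, and the parameters
$$r=10\gamma\delta^3,\qquad \varepsilon=1/r,\qquad t=n/(\gamma\delta).$$
Inequality (3.1) and the estimate for errors on $B$ still hold, so a trial succeeds with probability at least $7/10$. We have $|S|\le\delta+\delta r+n/\gamma$, so a subproblem has expected cost $O(n+\Phi)+(\gamma\delta)^{O(1)}$. The final check evaluates all products $u_h\cdot w$ for the last query $w$ directly, with $O(M+n)$ operations. If none is negative, then by (ii) the basis computed last is a basis of $H$. □

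We give two examples. For both, the combinatorial dimension is at most $d+2$, and subproblems can be solved with $\gamma=d^2$ and $\Phi=e^{O(\sqrt{d\log d})}$ by [MSW, Section 5] and Gärtner [Gär]. Let the input points have integer coordinates of absolute value less than $2^L$.

**Smallest enclosing ball.** A point $p$ lies outside the ball with center $c$ and radius $\rho$ exactly if
$$(\rho^2-|c|^2)+2c\cdot p-|p|^2<0 .$$
This expression is linear in the integer vector $(1,p,|p|^2)$. The signed binary digits of that vector serve as $u_p$, with $D=O(dL)$.

**Distance between polytopes.** Let $V_1$ and $V_2$ be the two vertex sets. The value of a subset is minus the distance between the convex hulls of its two parts, and $B_0$ has one point from each side. Let $y_1,y_2$ be a closest pair for the current subset. A point $p\in V_1$ is violated exactly if $(p-y_1)\cdot(y_1-y_2)<0$, and symmetrically for $V_2$. We use the digits of $(1,p)$, with separate coordinates for the two sides. Again $D=O(dL)$.

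For $L\le d$ we apply Theorem 8. For $L>d$ the bound (1.1), which [MSW] also proves for these two problems, suffices.

**Corollary 9** *For $n$ points in $\mathbb R^d$ with integer coordinates of absolute value less than $2^L$, the smallest enclosing ball can be computed with an expected number of*
$$O\big(dn(L+\log^3d)+e^{O(\sqrt{d\log d})}\big)$$
*operations in the unit cost model. The same bound holds for the distance between two polytopes with $n$ such vertices in total.* □

## 6 Discussion

We have reduced the leading term of (1.1) and (1.3) from $d^2n$ to nearly $dn$, with a polynomial additive term, when the coefficients are short integers or take few distinct values. This falls short of an improvement of (1.3) for all inputs. With unrestricted real coefficients the alphabet may have as many letters as the program has entries, and Theorem 3 then gives nothing. We do not know how to keep the additive term polynomial even if only the right-hand sides are unrestricted.

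The saving is also specific to the unit cost model. The packed integers of Section 4 have $(dK)^{O(1)}$ bits, independently of $n$, but charging for their length cancels the gain. It remains open whether a program with coefficients in $\{0,\pm1\}$ can be solved exactly with $O(d^{2-c}n)+d^{O(1)}$ operations on words of $O(\log n)$ bits, for some $c>0$.

## References

[BLSS] J. van den Brand, Y. T. Lee, A. Sidford and Z. Song, Solving tall dense linear programs in nearly linear time, *in* "Proc. 52nd ACM Symposium on Theory of Computing" (2020); arXiv:2002.02304.

[BoM] A. Borodin and R. Moenck, Fast modular transforms, *J. Comput. System Sci.* **8** (1974) 366–386.

[Cha] T. M. Chan, Improved deterministic algorithms for linear programming in low dimensions, *ACM Trans. Algorithms* **14** (2018), Article 30.

[Cla] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM* **42** (1995) 488–499.

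[FrT] A. Frank and É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica* **7** (1987) 49–65.

[Gär] B. Gärtner, A subexponential algorithm for abstract optimization problems, *SIAM J. Comput.* **24** (1995) 1018–1035.

[GäW] B. Gärtner and E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, *Discrete Comput. Geom.* **25** (2001) 569–590.

[HaZ] T. D. Hansen and U. Zwick, An improved version of the Random-Facet pivoting rule for the simplex algorithm, *in* "Proc. 47th ACM Symposium on Theory of Computing" (2015).

[Hof] T. Hofmeister, A note on the simulation of exponential threshold weights, *in* "Proc. 2nd Conference on Computing and Combinatorics" (1996) 136–141.

[Kal] G. Kalai, A subexponential randomized simplex algorithm, *in* "Proc. 24th ACM Symposium on Theory of Computing" (1992) 475–482.

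[Kha] L. G. Khachiyan, Polynomial algorithms in linear programming, *U.S.S.R. Comput. Math. and Math. Phys.* **20** (1980) 53–72.

[LLL] A. K. Lenstra, H. W. Lenstra and L. Lovász, Factoring polynomials with rational coefficients, *Math. Ann.* **261** (1982) 515–534.

[LTF] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390 (2026).

[Meg] N. Megiddo, Linear programming in linear time when the dimension is fixed, *J. ACM* **31** (1984) 114–127.

[MSW] J. Matoušek, M. Sharir and E. Welzl, A subexponential bound for linear programming, *Algorithmica* **16** (1996) 498–516.

[Nis] N. Nisan, The communication complexity of threshold gates, *in* "Combinatorics, Paul Erdős is Eighty", Vol. 1 (1993) 301–315.

[Ope] OpenAI, manuscript giving a deterministic strongly polynomial algorithm for linear programming (2026); cited here as described in [LTF].

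[SmV] N. P. Smart and F. Vercauteren, Fully homomorphic SIMD operations, *Des. Codes Cryptogr.* **71** (2014) 57–81.

[Yuv] G. Yuval, An algorithm for finding all shortest paths using $N^{2.81}$ infinite-precision multiplications, *Information Processing Letters* **4** (1976) 155–156.
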